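\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{defin}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\B}{\mathbf{B}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\conv}{conv}

\title{The Price of Convexity for General Non-Modular Loss Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A loss for $p$ simultaneous binary predictions is a set function of the mispredicted positions, and it is usually minimized through a convex surrogate. We determine how much risk this must cost when the loss is neither submodular nor supermodular. For increasing losses whose $q$-th root is subadditive, the best ratio to the Bayes risk that convex surrogates with $D$ outputs can guarantee is $(\Lambda+O(\log(\Lambda+2)))^q$, where $\Lambda=\log_2(p/\log_2D)$ and $p\le D\le2^p$. The lower bound holds for every convex surrogate and every decoding rule, with no limit on computation. Thus a bounded ratio requires exponentially many outputs, and the convex closure of the loss is asymptotically optimal among all surrogates with $2^{p^{o(1)}}$ outputs. For larger $D$, the optimum is attained by a convex closure of higher order. We further prove that the dependence on $p$ disappears on the family singled out by Yu and Blaschko: if the loss has a submodular-supermodular decomposition with non-negative components, then $p$ outputs give a ratio of at most $(6q)^q$.
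\end{abstract}

\section{Introduction}

When many labels are predicted together, the cost of a set of mistakes is often not the sum of their individual costs. Training with such a non-modular loss calls for a convex surrogate. Slack rescaling~\cite{tso} and the Lov\'asz hinge~\cite{yu15} are the standard choices for supermodular and submodular losses. Yu and Blaschko~\cite{yu16} treated general losses by splitting them into a submodular and a supermodular component and adding the two surrogates. They measured a surrogate by its closeness to the convex closure of the loss. Their construction is an extension of the loss when the submodular component is non-negative, and they proposed this family of losses for further study.

Behind this work lies a statistical question: how close to the Bayes risk can minimization of a convex surrogate come for a general non-modular loss? Reaching it exactly is expensive. The Lov\'asz hinge is inconsistent unless the loss is modular~\cite{ffn}. Consistency can require a number of outputs proportional to the number of label vectors~\cite{ra,ffw}; it requires quadratically many in $p$ for the $F_1$ loss and exponentially many for the Jaccard loss~\cite{zhangF,zhangJ}. These lower bounds concern exact consistency, and do not exclude a constant multiple of the Bayes risk. On the positive side, guarantees are known for particular inconsistent surrogates~\cite{dem,slo}, under low noise~\cite{nueve}, and up to an additive error for the Jaccard loss~\cite{zhangJ}. For increasing submodular losses the Lov\'asz hinge loses at most a factor of two, as can be read from~\cite{ffn}. One might hope that a well designed surrogate does comparably well beyond the submodular case.

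In this paper, we show that it cannot, and we find the exact growth of the factor that is lost. For increasing subadditive losses on $p$ labels, the optimal factor with $D\ge p$ outputs is
\[
(1+o(1))\,\log_2\frac{p}{\log_2D}
\]
whenever this quantity tends to infinity. For losses whose $q$-th root is subadditive, it is the $q$-th power of this expression. In Section~\ref{sec:setup}, we give the definitions and state the result. In Section~\ref{sec:upper}, we define a surrogate that attains the bound (Sections~\ref{sec:def} and~\ref{sec:prop}), prove that a non-negative submodular component removes the dependence on $p$ (Section~\ref{sec:family}), and give polynomial time variants (Section~\ref{sec:fast}). In Section~\ref{sec:lower}, which is the main part of the paper, we prove the matching lower bound for all convex surrogates. In Section~\ref{sec:examples}, we turn to the S{\o}rensen-Dice loss and the thresholded losses used in~\cite{yu16}.

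\section{Non-modular losses and the ratio of a surrogate}\label{sec:setup}

Let $V=\{1,\dots,p\}$ with $p\ge2$, let $\Y=\{-1,+1\}^p$, and let $\I(y,z)=\{i\mid y^i\ne z^i\}$. We write $\log$ for the logarithm in base two, and set $\sign(0)=1$. Following~\cite{yu16}, a loss has the form
\begin{equation}\label{eq:loss}
\Delta(y,z)=l(\I(y,z))
\end{equation}
for a set function $l\ge0$ with $l(\emptyset)=0$. Some statements also cover \emph{label-dependent} losses $\Delta(y,z)=l_y(\I(y,z))$, and we say so when they do. For a distribution $P$ on $\Y$, which stands for the conditional distribution of the label at one input, let
\[
\risk_P(z)=\E_{Y\sim P}\,\Delta(Y,z),\qquad \risk_P^*=\min_{z\in\Y}\risk_P(z).
\]

\begin{defin}[Convex surrogate]
A convex surrogate with $D$ outputs consists of a non-empty convex set $C\subseteq\R^D$, a function $B:\Y\times C\to[0,\infty)$ that is convex in its second argument, and an arbitrary link $\psi:C\to\Y$.
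\end{defin}

\begin{defin}[Ratio]
A sequence $u_k\in C$ is minimizing for $P$ if $\E_PB(Y,u_k)\to\inf_{u\in C}\E_PB(Y,u)$. The ratio of the surrogate for $\Delta$ is the least $\rho\ge1$ such that
\[
\limsup_{k}\risk_P(\psi(u_k))\le\rho\,\risk_P^*
\]
for every $P$ and every minimizing sequence. It is infinite if there is no such $\rho$.
\end{defin}

Ratio one is the usual notion of calibration~\cite{ra}. The surrogate and the link may depend on $l$ in any way. They need not be smooth, be computable, or bound the loss.

\subsection{Mathematical preliminaries}

A set function $d$ is \emph{increasing} if $d(A)\le d(A')$ for $A\subseteq A'$, and \emph{subadditive} if $d(A\cup A')\le d(A)+d(A')$. It is \emph{submodular} if $d(A\cup A')+d(A\cap A')\le d(A)+d(A')$, and \emph{supermodular} if $-d$ is submodular.

\begin{defin}[Growth exponent]
For $q\ge1$, $\F_q$ is the class of increasing losses $l$ such that $d=l^{1/q}$ is subadditive.
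\end{defin}

The class $\F_1$ contains all increasing submodular losses, and $\F_q$ contains the supermodular loss $|A|^q$. Every increasing loss that is positive on single mistakes lies in $\F_q$ as soon as $2^q\ge l(V)/\min_il(\{i\})$. Some growth condition is needed for a finite ratio (Proposition~\ref{pro:dead}). For $l\in\F_q$, the function $d(\I(\cdot,\cdot))$ obeys the triangle inequality, so Minkowski's inequality gives
\begin{equation}\label{eq:mink}
\risk_P(z)^{1/q}\le\risk_P(z')^{1/q}+d(\I(z,z')).
\end{equation}
Up to a constant factor, these classes contain every increasing loss with a relaxed triangle inequality. This is the classical Aoki--Rolewicz argument~\cite{kpr}.

\begin{pro}\label{pro:ar}
If $l$ is increasing and $l(A\cup A')\le2^q\max\{l(A),l(A')\}$ for all $A,A'$, then $l'\le l\le2^ql'$ for some $l'\in\F_q$.
\end{pro}
\begin{proof}
Let $d(A)$ be the minimum of $\sum_jl(A_j)^{1/q}$ over covers $(A_j)$ of $A$. Then $l'=d^q$ lies in $\F_q$ and $l'\le l$. Given a cover, take any $a_j>l(A_j)^{1/q}$ and let $\sigma=\sum_ja_j$. By Kraft's inequality there is a binary tree whose $j$-th leaf has depth $k_j=\lceil\log(\sigma/a_j)\rceil$. Taking unions along the tree gives $l(A)^{1/q}\le\max_j2^{k_j}a_j\le2\sigma$.
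\end{proof}

\subsection{The optimal ratio}

Let $\rho_q(p,D)$ be the supremum, over $l\in\F_q$, of the infimum of the ratios of all convex surrogates for $l$ with $D$ outputs.

\begin{theorem}\label{thm:main}
Let $q\ge1$, $2\le p\le D\le2^p$, and $\Lambda=\log(p/\log D)$. Then
\[
\Lambda-3\log(\Lambda+2)-10\;\le\;\rho_q(p,D)^{1/q}\;\le\;\Lambda+\log(\Lambda+2)+7 .
\]
\end{theorem}

For fixed $q$, the optimal ratio is therefore $(1+o(1))(\log p)^q$ throughout the range $p\le D\le2^{p^{o(1)}}$. It is $((1-\delta+o(1))\log p)^q$ when $\log D=p^\delta$ with $0<\delta<1$. It is bounded if and only if $D=2^{\Omega(p)}$. The proof is completed in Section~\ref{sec:finish}.

\section{Convex surrogates that attain the optimal ratio}\label{sec:upper}

\subsection{Definition of the convex surrogate}\label{sec:def}

For $1\le t\le p$, let $D_t=\sum_{j=1}^t\binom pj$ and
\[
\chi_t(z)=\Big(\prod_{i\in J}z^i\Big)_{J\subseteq V,\ 1\le|J|\le t}\in\R^{D_t}.
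\]
For $u\in\R^{D_t}$, $|W|\le t$ and $a\in\{-1,+1\}^W$, put
\begin{equation}\label{eq:fourier}
\pi_u^W(a)=2^{-|W|}\sum_{J\subseteq W}u^J\prod_{i\in J}a^i,\qquad u^\emptyset:=1 .
\end{equation}
If $u=\E\chi_t(Z)$ for a random $Z\in\Y$, then $\pi_u^W$ is the law of the restriction of $Z$ to $W$.

\begin{defin}[Convex closure of order $t$]
For $u\in\conv\chi_t(\Y)$, let
\begin{equation}\label{eq:Bt}
\B_t\Delta(y,u)=\min\big\{\E\,\Delta(y,Z)\ \big|\ \E\chi_t(Z)=u\big\},
\end{equation}
where the minimum is over distributions of $Z\in\Y$. The link $\psi_t(u)$ is any minimizer of $\B_t\Delta(y,u)$ over $y\in\Y$.
\end{defin}

As the value of a linear program, $\B_t\Delta(y,\cdot)$ is convex and piecewise linear. It is an extension, in that $\B_t\Delta(y,\chi_t(z))=\Delta(y,z)$. For $t=1$ it is the usual convex closure on $[-1,1]^p$.

\subsection{Properties of $\B_t$}\label{sec:prop}

We call a random set $S$ a \emph{half-cover} of $T\subseteq V$ if $\Pr(i\in S)\ge\frac12$ for all $i\in T$. The next lemma is the sampling argument for fractional set covers~\cite{lov75}, stopped early. Arguments of this kind are well known for subadditive functions~\cite{dob,br}.

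\begin{lemma}\label{lem:cover}
Let $d\in\F_1$, let $S$ be a half-cover of $T$, and let $0<\theta\le p$. There is $W\subseteq T$ with $|W|<\theta$ and
\[
d(T\setminus W)\le(\log(p/\theta)+2)\,\E\,d(S).
\]
\end{lemma}
\begin{proof}
Draw independent copies $S_1,S_2,\dots$ of $S$. Let $W_k=T\setminus(S_1\cup\dots\cup S_k)$, and let $\tau$ be the first $k\ge0$ with $|W_k|<\theta$. Put $x=p/\theta$ and $\eta=\lceil\log x\rceil-\log x\in[0,1)$. By Markov's inequality,
\[
\E\tau=\sum_{k\ge0}\Pr(\tau>k)\le\sum_{k\ge0}\min(1,x2^{-k})=\log x+\eta+2^{1-\eta}\le\log x+2 .
\]
The event $\{\tau\ge j\}$ is independent of $S_j$. Hence $\E\,d(T\setminus W_\tau)\le\E\sum_{j\le\tau}d(S_j)=\E\tau\cdot\E\,d(S)$, and some outcome of $W_\tau$ has the required property.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $l\in\F_q$ and $\rho=(\log(p/t)+4)^q$. Then $\Delta(y,\psi_t(u))\le\rho\,\B_t\Delta(y,u)$ for all $y$ and $u$. Consequently, for every $P$,
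\begin{equation}\label{eq:regret}
\risk_P(\psi_t(u))\le\rho\,\risk_P^*+\rho\Big(\E_P\B_t\Delta(Y,u)-\min_{u'}\E_P\B_t\Delta(Y,u')\Big),
\end{equation}
and the ratio is at most $\rho$.
\end{theorem}
\begin{proof}
Let $d=l^{1/q}$, $\hat y=\psi_t(u)$, $T=\I(y,\hat y)$ and $r=\B_t\Delta(y,u)^{1/q}$. Let $Z$ and $\hat Z$ attain the minimum in~\eqref{eq:Bt} for $y$ and $\hat y$. By Jensen's inequality and the choice of $\hat y$,
\[
\E\,d(\I(y,Z))\le r,\qquad \E\,d(\I(\hat y,\hat Z))\le r .
\]
The variables $Z$ and $\hat Z$ have the same law on any $t$ coordinates. In particular, $\Pr(Z^i\ne y^i)+\Pr(\hat Z^i\ne\hat y^i)=1$ for $i\in T$. The equal mixture of $\I(y,Z)$ and $\I(\hat y,\hat Z)$ is thus a half-cover of $T$. Lemma~\ref{lem:cover} gives $W\subseteq T$ with $|W|<t$ and $d(T\setminus W)\le(\log(p/t)+2)r$.

At each position of $W$, the vector $Z$ differs from $y$ or from $\hat y$. Therefore
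\[
d(W)\le\E\,d(\I(y,Z)\cap W)+\E\,d(\I(\hat y,Z)\cap W)\le2r,
\]
since $Z$ may be replaced by $\hat Z$ in the second expectation. Adding the two bounds gives $d(T)\le(\log(p/t)+4)r$, which is the pointwise claim. The extension property gives $\min_{u'}\E_P\B_t\Delta(Y,u')\le\risk_P^*$, and~\eqref{eq:regret} follows.
\end{proof}

Inequality~\eqref{eq:regret} is linear, so it may be integrated over the inputs to bound the risk of any predictor. For $t=1$ we can decode by the sign and allow label-dependent losses.

\begin{defin}
For an increasing loss $l$, let $\gamma(l)$ be the least $\gamma\ge1$ such that $l(T)\le\gamma\,\E\,l(S)$ for every $T$ and every half-cover $S$ of $T$, or infinity if there is none.
\end{defin}

\begin{pro}\label{pro:sign}
For a label-dependent loss with increasing $l_y$, the convex closure $\B_1\Delta$ with the sign link has ratio at most $\max_y\gamma(l_y)$. Moreover, $\gamma(l)\le(\log p+2)^q$ for $l\in\F_q$.
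\end{pro}
\begin{proof}
Let $T=\I(y,\sign u)$ and $\E Z=u$. For $i\in T$ we have $\Pr(Z^i\ne y^i)=(1-y^iu^i)/2\ge\frac12$. So $\I(y,Z)$ is a half-cover of $T$, and $\Delta(y,\sign u)\le\gamma(l_y)\B_1\Delta(y,u)$. The bound on the ratio follows as in Theorem~\ref{thm:upper}. The second claim is Lemma~\ref{lem:cover} with $\theta=1$, followed by Jensen's inequality.
\end{proof}

\subsection{Losses with a non-negative submodular component}\label{sec:family}

To bound $\gamma(l)$ it is enough to consider \emph{exact} half-covers, for which $S\subseteq T$ and $\Pr(i\in S)=\frac12$ on $T$. Indeed, deleting elements of $S$ at random does not increase $l(S)$. If $f$ is submodular and $f(\emptyset)=0$, the greedy algorithm gives a modular function $w$ with $w(\emptyset)=0$, $w(T)=f(T)$ and $w\le f$ on the subsets of $T$~\cite{lov83}. Hence every exact half-cover satisfies
\begin{equation}\label{eq:half}
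\E f(S)\ge\E\,w(S)=\tfrac12f(T).
\end{equation}
The inequality is reversed for supermodular functions. In particular, $\gamma(l)\le2$ for increasing submodular $l$. A bound free of $p$ persists on the family of Yu and Blaschko.

\begin{theorem}\label{thm:family}
Let $l\in\F_q$, and suppose that $l=f+g$ with $f\ge0$ submodular and $g\ge0$ supermodular. Then $\gamma(l)\le(6q)^q$. Hence the convex closure with the sign link has ratio at most $(6q)^q$ for every $p$. The same holds for label-dependent losses in which each $l_y$ is of this form.
\end{theorem}
\begin{proof}
Both $f$ and $g$ vanish at $\emptyset$. Let $S$ be an exact half-cover of $T$, let $r^q=\E\,l(S)$, and let $x^q=l(T)$. We may assume $x^q>6r^q$. For every $A\subseteq T$, the set $S\cap A$ is an exact half-cover of $A$. By~\eqref{eq:half} and $g\ge0$,
\[
f(A)\le2\,\E f(S\cap A)\le2\,\E\,l(S\cap A)\le2r^q\le x^q/3 .
\]
The set $T\setminus S$ is an exact half-cover of $T$. Since $g$ is supermodular and $f(T)\ge0$,
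\[
\E\,g(T\setminus S)\le g(T)/2\le x^q/2 .
\]
Together these give $\E\,l(T\setminus S)\le\frac56x^q$. Subadditivity of $d=l^{1/q}$ and Jensen's inequality now yield
\[
x\le\E\,d(S)+\E\,d(T\setminus S)\le r+(5/6)^{1/q}x\le r+\Big(1-\frac1{6q}\Big)x ,
\]
so $x\le6qr$. Proposition~\ref{pro:sign} gives the remaining claims.
\end{proof}

The growth condition is imposed on $l$ alone, and $f$ need not be increasing. Only the existence of the decomposition is used.

\subsection{Polynomial time surrogates}\label{sec:fast}

The program~\eqref{eq:Bt} has exponential size. For losses of the form~\eqref{eq:loss}, nearly the same guarantees are available at polynomial cost.

\begin{pro}\label{pro:svm}
For $l\in\F_q$, the hinge loss $\sum_i\max(0,1-y^iu^i)$ with the sign link has ratio at most $(1+\gamma(l)^{1/q})^q$. This is at most $(\log p+3)^q$, and at most $(6q+1)^q$ under the hypothesis of Theorem~\ref{thm:family}.
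\end{pro}
\begin{proof}
The binary hinge loss is calibrated. So along a minimizing sequence the prediction $m$ eventually satisfies $\Pr(Y^i=m^i)\ge\frac12$ for all $i$. If $z^*$ minimizes $\risk_P$, then $\I(Y,z^*)$ is a half-cover of $\I(m,z^*)$. Thus $l(\I(m,z^*))\le\gamma(l)\risk_P^*$, and we apply~\eqref{eq:mink}.
\end{proof}

For larger $t$ we estimate moments by least squares, as is customary for losses of low rank~\cite{nbr}, and use the loss only in the link. Let $m(u)\in\Y$ be the sign vector of the first order coordinates of $u\in\R^{D_t}$. With $d=l^{1/q}$ and $\pi_u^W$ as in~\eqref{eq:fourier}, define
\[
\lambda_u(z)=\max_{|W|\le t}\ \sum_{a}\pi_u^W(a)\,d(\{i\in W\mid a^i\ne z^i\}).
\]
Let $\psi(u)$ minimize $\lambda_u(z)$ subject to $|\I(z,m(u))|\le t/2$.

\begin{theorem}\label{thm:fast}
For $l\in\F_q$, the surrogate $\|u-\chi_t(y)\|^2$ with the link $\psi$ has ratio at most $(2\log(p/t)+9)^q$. Its value, its gradient and the link take a number of arithmetic operations and evaluations of $d$ that is polynomial in $D_t$.
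\end{theorem}
\begin{proof}
There are at most $D_t+1$ choices for each of $z$, $W$, $a$ and $J$, which gives the running time.

A minimizing sequence converges to $\mu=\E\chi_t(Y)$. It suffices to treat a subsequence on which $m=m(u_k)$ and $\hat z=\psi(u_k)$ are constant. By continuity, $\Pr(Y^i=m^i)\ge\frac12$ for all $i$, and $\hat z$ minimizes
\[
\lambda_\mu(z)=\max_{|W|\le t}\E\,d(\I(Y,z)\cap W)
\]
subject to $|\I(z,m)|\le t/2$.

Let $z^*$ minimize $\risk_P$. Put $r^q=\risk_P^*$, $T=\I(m,z^*)$ and $\kappa=\log(p/t)+3$. Lemma~\ref{lem:cover}, applied to $S=\I(Y,z^*)$, gives $W\subseteq T$ with $|W|<t/2$ and $d(T\setminus W)\le\kappa r$. Flipping $m$ on $W$ gives a feasible $z'$ with $\I(z',z^*)=T\setminus W$. Hence $\lambda_\mu(\hat z)\le\lambda_\mu(z')\le(\kappa+1)r$.

The set $X=W\cup\I(\hat z,m)$ has at most $t$ elements, so
\[
d(\I(\hat z,z^*)\cap X)\le\lambda_\mu(\hat z)+\lambda_\mu(z^*)\le(\kappa+2)r .
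\]
Also $\I(\hat z,z^*)\setminus X\subseteq T\setminus W$. Thus $d(\I(\hat z,z^*))\le(2\kappa+2)r$, and~\eqref{eq:mink} gives $\risk_P(\hat z)^{1/q}\le(2\kappa+3)r$.
\end{proof}

\section{A lower bound for all convex surrogates}\label{sec:lower}

We construct one loss that defeats every convex surrogate with $D$ outputs. On a suitable distribution the surrogate incurs the largest possible loss with probability one, although some prediction always has loss at most one.

\begin{theorem}\label{thm:lower}
Let $R\ge1$ and $D\ge2$ be integers with
\begin{equation}\label{eq:hyp}
500\,R^3\,2^R\ln D\le p\le D .
\end{equation}
There is $d\in\F_1$ with values in $\{0,1,\dots,R\}$ and the following property. For every convex surrogate with $D$ outputs there are a distribution $P$, a minimizing sequence $(u_k)$ for $P$, and $z\in\Y$ such that
\[
d(\I(y,z))\le1\qquad\text{and}\qquad d(\I(y,\psi(u_k)))=R
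\]
for all $k$ and all $y$ in the support of $P$.
\end{theorem}

The proof has three steps. We first find an output that is almost optimal for many distributions at once. We then construct a sparse graph in which one of these distributions always lives on the neighbours of a single vertex, even after a small set of vertices is excluded. Finally, we turn the graph into a loss under which every prediction is close to only a small set of vertices.

\subsection{An output that is optimal for many distributions}

Let $b_1,\dots,b_n:C\to[0,\infty)$ be convex, where $C\subseteq\R^D$ is non-empty and convex. For a probability vector $Q$ write $b_Q=\sum_jQ_jb_j$ and $H(Q)=\inf_Cb_Q$.

\begin{lemma}\label{lem:limit}
The function $H$ is continuous. If $Q^k\to Q$ and $b_{Q^k}(u_k)\le H(Q^k)+1/k$, then $b_Q(u_k)\to H(Q)$.
\end{lemma}
\begin{proof}
As an infimum of linear functions, $H$ is upper semicontinuous. If $Q^k\to Q$ and $0<\delta<1$, then eventually $Q^k\ge(1-\delta)Q$ in each coordinate, so $b_{Q^k}\ge(1-\delta)b_Q$. This gives lower semicontinuity. It also gives $(1-\delta)\limsup_kb_Q(u_k)\le H(Q)$.
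\end{proof}

We call $v_1,\dots,v_n\in\R^D$ \emph{balanced} if, for every $a\in\R^D$, at least $n/(D+1)$ indices $j$ satisfy $\langle a,v_j\rangle\le0$. Linear relations between subgradients are the basis of the lower bounds in~\cite{ra,ffw}. We need such relations at an output where the subgradients are balanced. The existence of this output is a relative of Greenberg's theorem on majority rules~\cite{green}.

\begin{lemma}\label{lem:deep}
For every $\varepsilon>0$ there are $u\in C$ and balanced vectors $v_1,\dots,v_n\in\R^D$ such that every probability vector $Q$ with $\sum_jQ_jv_j=0$ satisfies $b_Q(u)\le H(Q)+\varepsilon$. The statement also holds with ``balanced'' replaced by $\sum_jv_j=0$.
\end{lemma}
\begin{proof}
By continuity of $H$ and compactness of the simplex, there is a finite $C_0\subseteq C$ with $\min_{C_0}b_Q\le H(Q)+\varepsilon/2$ for all $Q$. Let $K=\conv C_0$, and let $c_j$ be the largest convex function on $K$ that is at most $b_j$ on $C_0$. It is piecewise linear, hence Lipschitz. It satisfies $c_j\ge b_j$ on $K$, with equality on $C_0$. Consider the Moreau envelope
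\[
e_j(u)=\min_{x\in K}\ c_j(x)+N\|u-x\|^2,\qquad u\in\R^D .
\]
The minimizer $x_j(u)\in K$ is unique and continuous in $u$, and $e_j$ is convex and differentiable with gradient $2N(u-x_j(u))$~\cite[Theorem~2.26]{rw}. Take $N$ so large that $c_j-\varepsilon/2\le e_j\le c_j$ on $K$ for all $j$.

For $u\in K$, let $\Gamma(u)$ be the set of $x\in\R^D$ for which the vectors $x_j(u)-x$ are balanced. The centerpoint theorem~\cite{rado} states that this set is non-empty. By separation, it lies in $K$. A point $x$ belongs to it exactly when, for every $a$, the number $\langle a,x\rangle$ is at least the $\lceil n/(D+1)\rceil$-th smallest of the numbers $\langle a,x_j(u)\rangle$. So $\Gamma$ has convex values and a closed graph. Kakutani's theorem gives $u\in\Gamma(u)$, and we set $v_j=x_j(u)-u$. For the second version, take instead a fixed point of the continuous map $u\mapsto\frac1n\sum_jx_j(u)$.

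If $\sum_jQ_jv_j=0$, the gradient of $e_Q=\sum_jQ_je_j$ vanishes at $u$. Therefore
\[
b_Q(u)\le e_Q(u)+\varepsilon/2\le\min_{C_0}e_Q+\varepsilon/2\le\min_{C_0}b_Q+\varepsilon/2\le H(Q)+\varepsilon .\qedhere
\]
\end{proof}

\subsection{A sparse graph}

From now on we assume~\eqref{eq:hyp} and set $n=D^{20R^2}$. Note that $D\ge2^R$ and $D\ge500$.

The graph must be fixed before the surrogate is chosen. We achieve this by counting sign patterns, an idea used for sign rank by Alon, Frankl and R\"odl~\cite{afr} and for metric embeddings by Matou\v{s}ek~\cite{mat}. Warren's theorem~\cite{warren} states that $M$ real polynomials of degree at most $k$ in $\nu\le M$ variables take at most $(4ekM/\nu)^\nu$ sign patterns in $\{-1,+1\}^M$.

\begin{lemma}\label{lem:graph}
There is a bipartite graph $G$ with sides $U$ and $U'$ of size $n$, with maximum degree at most $D^3$, and with the following property. For all balanced vectors $(v_\alpha)_{\alpha\in U}$ in $\R^D$ and every $F\subseteq U$ with $|F|\le n/(4D)$, some $\beta\in U'$ satisfies
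\[
0\in\conv\{v_\alpha\mid\alpha\in N(\beta)\setminus F\},
\]
where $N(\beta)$ is the set of neighbours of $\beta$.
\end{lemma}
\begin{proof}
Let $s=\lceil24D^2\ln n\rceil$. By~\eqref{eq:hyp}, $s\le500R^2D^2\ln D\le D^3/2$. Join each $\beta\in U'$ to $s$ independent uniform elements of $U$, merging repeated edges. By the Chernoff bound, some degree exceeds $2s$ with probability at most $ne^{-s/3}<\frac12$.

Suppose the property fails for some $(v_\alpha)$ and $F$. By separation, for each $\beta$ there is $a_\beta\in\R^D$ with $\langle a_\beta,v_\alpha\rangle>0$ for all $\alpha\in N(\beta)\setminus F$. Let $U_\beta=\{\alpha\mid\langle a_\beta,v_\alpha\rangle\le0\}$. Then
\begin{equation}\label{eq:miss}
|U_\beta\setminus F|\ge\frac n{D+1}-\frac n{4D}\ge\frac n{4D},\qquad N(\beta)\cap(U_\beta\setminus F)=\emptyset\qquad\text{for all }\beta .
\end{equation}
Rescale the $a_\beta$ so that all positive inner products exceed one. The family $(U_\beta)$ is then determined by the signs, none of them zero, of the $n^2$ quadratic polynomials $\langle a_\beta,v_\alpha\rangle-1$ in $2nD$ variables. By Warren's theorem it belongs to a list, independent of $G$, of at most $(4en/D)^{2nD}\le n^{4nD}$ families.

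For a fixed family and a fixed $F$, the event~\eqref{eq:miss} has probability at most $e^{-sn/(4D)}\le n^{-6nD}$. There are at most $2^n$ sets $F$. The property therefore fails with probability at most $2^nn^{-2nD}<\frac12$.
\end{proof}

\subsection{Construction of the loss}

Fix such a graph $G$. Given a vector $y_\alpha\in\Y$ for every vertex $\alpha\in U\cup U'$, attach to each edge $e=\{\alpha,\beta\}$ the set $A_e=\I(y_\alpha,y_\beta)$. Define
\begin{equation}\label{eq:hard}
d(A)=\min\Big\{R,\ \min\big\{|E|\ \big|\ E\text{ a set of edges},\ A\subseteq\textstyle\bigcup_{e\in E}A_e\big\}\Big\},
\end{equation}
where the minimum of the empty set is $\infty$. This function is increasing and subadditive, $d(\emptyset)=0$, and $d(A_e)\le1$. For a prediction $w\in\Y$, let
\[
F_w=\{\alpha\in U\mid d(\I(y_\alpha,w))<R\}.
\]
We must bound $|F_w|$ for all $2^p$ predictions, including those that represent no vertex. Comparing two members of $F_w$ through the triangle inequality would lose a factor of two in $R$, so we compare many members at once. We use the sunflower lemma~\cite{er}: among more than $k!(M-1)^k$ distinct sets of size $k$, there are $M$ whose pairwise intersections all coincide.

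\begin{lemma}\label{lem:code}
The vectors $y_\alpha$ can be chosen so that $|F_w|\le n/D^2$ for every $w\in\Y$.
\end{lemma}
\begin{proof}
A \emph{witness} is a pair $(\alpha,E)$ of a root $\alpha\in U$ and a set $E$ of at most $R-1$ edges. We regard it as a graph whose vertices are $\alpha$ and the endpoints of $E$. There are at most $n(nD^3+1)^{R-1}\le n^{2R}$ witnesses.

For $0\le c\le R-1$, a \emph{flower of rank $c$} is a list of $m=2^{R+1-c}$ witnesses $(\alpha_j,E_j)$ such that:
\begin{enumerate}
\item[(i)] any two of their vertex sets intersect in the same set $K$;
\item[(ii)] the connected components of each witness induce the same partition $\Pi$ of $K$, and $|K|-|\Pi|=c$;
\item[(iii)] in each witness, the component of the root avoids $K$.
\end{enumerate}
A witness $(\alpha,E)$ \emph{forces} the sign $\sigma$ at position $i$ if $y_\alpha^i=\sigma$ and $i\notin A_e$ for all $e\in E$. A flower has a \emph{conflict} at $i$ if two of its witnesses force opposite signs there.

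\emph{Step 1: we can give every flower a conflict.} Choose all bits $y_\alpha^i$ independently and uniformly. Fix a flower and a position $i$. With probability $2^{-c}$ the bits at position $i$ are constant on each block of $\Pi$. Condition on any such assignment on $K$.

Consider a witness with $k$ vertices outside $K$ and $b$ components that avoid $K$. It has $k+|K|$ vertices, $b+|\Pi|$ components and at most $R-1$ edges. Hence
\begin{equation}\label{eq:rank}
(k-b)+c\le R-1 .
\end{equation}
It forces $\sigma$ exactly when the bits are constant on each of its components and equal to $\sigma$ on the component of the root. By (iii) this has conditional probability $2^{b-1-k}$, which is at least $2^{c-R}=2/m$ by~\eqref{eq:rank}. By (i), these events are conditionally independent for different witnesses. Both signs are therefore forced with conditional probability at least $1-2e^{-2}>\frac12$.

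So a conflict occurs at $i$ with probability at least $2^{-c-1}=m2^{-R-2}$, independently for different $i$. By~\eqref{eq:hyp}, $p2^{-R-2}\ge125R^3\ln D\ge6R\ln n$. The flower thus has no conflict with probability at most $n^{-6Rm}$. There are at most $n^{2Rm}$ flowers of rank $c$, and $m\ge4$. The probability that some flower has no conflict is at most $Rn^{-16R}<1$. Fix vectors $y_\alpha$ for which every flower has one.

\emph{Step 2: a large $F_w$ gives a flower without a conflict.} Suppose that $|F_w|>n/D^2\ge D^{18R^2}$. For each $\alpha\in F_w$, choose a witness $(\alpha,E_\alpha)$ whose edge sets $A_e$ cover $\I(y_\alpha,w)$. Such a witness can force only the sign $w^i$ at position $i$. No flower made of these witnesses has a conflict, and it remains to find one.

A ball of radius $2R-2$ in $G$ has at most $D^{6R}$ vertices. We can therefore select greedily more than $D^{12R^2}\ge2^{12R^3}$ roots in $F_w$ at pairwise distances greater than $2R-2$. The component of a root lies within distance $R-1$ of it, so these components are pairwise disjoint.

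Each witness has fewer than $2R$ vertices. Pad the vertex sets to size $2R$ with private dummy elements, which also makes them distinct. Let $M=2^{5R^2}$. Since $(2R)!\le(2R)^{2R}\le2^{2R^2}$, we have $(2R)!\,M^{2R}\le2^{12R^3}$. The sunflower lemma gives $M$ witnesses that satisfy (i), with $|K|<2R$.

At most $|K|$ of their root components meet $K$. Discarding these witnesses leaves at least $2^{4R^2}$ that satisfy (iii). The set $K$ has at most $(2R)^{2R}\le2^{2R^2}$ partitions, so at least $2^{2R^2}\ge2^{R+1}$ of the remaining witnesses induce the same partition $\Pi$. The count~\eqref{eq:rank}, in which $k\ge b$, shows that $c=|K|-|\Pi|\le R-1$. Any $2^{R+1-c}$ of these witnesses form a flower, contrary to Step~1.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:main}}\label{sec:finish}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $G$ from Lemma~\ref{lem:graph}, the vectors $y_\alpha$ from Lemma~\ref{lem:code}, and $d$ from~\eqref{eq:hard}. Let $(C,B,\psi)$ be any convex surrogate with $D$ outputs. Apply Lemma~\ref{lem:deep} to the functions $b_\alpha=B(y_\alpha,\cdot)$, $\alpha\in U$, with $\varepsilon=1/k$. This gives $u_k\in C$ and balanced vectors $(v_\alpha^k)$.

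The set $F_k=F_{\psi(u_k)}$ has size at most $n/D^2\le n/(4D)$. By Lemma~\ref{lem:graph}, there are $\beta_k\in U'$ and a probability vector $Q^k$ supported on $N(\beta_k)\setminus F_k$ with $\sum_\alpha Q^k_\alpha v^k_\alpha=0$. Hence $b_{Q^k}(u_k)\le H(Q^k)+1/k$.

Pass to a subsequence on which $\beta_k=\beta$ and $F_k=F$ are constant and $Q^k\to Q$. Let $P$ be the law of $y_\alpha$ for $\alpha\sim Q$. By Lemma~\ref{lem:limit}, the sequence $(u_k)$ is minimizing for $P$. Every $\alpha$ in the support of $Q$ is adjacent to $\beta$, so $d(\I(y_\alpha,y_\beta))\le1$. It also lies outside $F$, so $d(\I(y_\alpha,\psi(u_k)))=R$. We take $z=y_\beta$.
\end{proof}

Randomizing the link does not help. For a random $\psi(u_k)$, take $F_k=\{\alpha\mid\Pr(\alpha\in F_{\psi(u_k)})>4/D\}$. Lemma~\ref{lem:code} gives $|F_k|\le n/(4D)$, and the same proof yields loss $R$ with probability at least $1-4/D$.

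\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the lower bound, let $R=\lfloor\Lambda-3\log(\Lambda+2)-9\rfloor$. If $R<1$ there is nothing to prove. Otherwise $R^32^R\le2^\Lambda/512=p/(512\log D)$, so~\eqref{eq:hyp} holds. Take $l=d^q\in\F_q$ with $d$ from Theorem~\ref{thm:lower}. Every surrogate then has a distribution with Bayes risk at most one and a minimizing sequence with risk $R^q$. Thus $\rho_q(p,D)\ge R^q$.

For the upper bound, let $t\ge1$ be the largest integer with $t\le p$ and $D_t\le D$. By Theorem~\ref{thm:upper}, $\rho_q(p,D)^{1/q}\le\log(p/t)+4$. This suffices if $t=p$. If $t<p$, let $x=\log(p/(t+1))\ge0$. Then $D<D_{t+1}\le(ep/(t+1))^{t+1}$, so $\log D\le(t+1)(x+2)$, that is,
\[
x\le\Lambda+\log(x+2).
\]
Since $\log(x+2)\le(x+3)/2$, we obtain first $x\le2\Lambda+3$ and then $x\le\Lambda+\log(\Lambda+2)+2$. Finally, $\log(p/t)+4\le x+5$.
\end{proof}

\section{S{\o}rensen-Dice loss and thresholded losses}\label{sec:examples}

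The losses used in~\cite{yu16} illustrate both extremes. The S{\o}rensen-Dice loss is label-dependent. If $y$ has $m$ positive entries and the set of mistakes $A$ consists of $a$ false negatives and $b$ false positives, then $l_y(A)=(a+b)/(2m-a+b)$, with $0/0=0$.

\begin{pro}
The convex closure of the S{\o}rensen-Dice loss, with the sign link, has ratio at most $3$.
\end{pro}
\begin{proof}
The Jaccard loss $J_y(A)=(a+b)/(m+b)\in[0,1]$ is increasing and submodular~\cite{iou}. We have $l_y=\varphi\circ J_y$ for the increasing convex function $\varphi(x)=x/(2-x)$. For an exact half-cover $S$ of $T$, Jensen's inequality and~\eqref{eq:half} give
\[
\E\,l_y(S)\ge\varphi\big(J_y(T)/2\big)=\frac{2-J_y(T)}{4-J_y(T)}\,l_y(T)\ge\tfrac13\,l_y(T).
\]
So $\gamma(l_y)\le3$, and Proposition~\ref{pro:sign} applies.
\end{proof}

At the other extreme are losses that forgive a number of mistakes. They lie in no class $\F_q$, and the subgradient method of~\cite{ra} rules out every finite ratio for them.

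\begin{pro}\label{pro:dead}
Let $l$ be increasing, with $l(T)>0$ and $l(A)=0$ for all $A\subsetneq T$. Every convex surrogate with a finite ratio has at least $2^{|T|}-1$ outputs.
\end{pro}
\begin{proof}
Let $y_1,\dots,y_n$ be the $n=2^{|T|}$ labels that equal $+1$ outside $T$, and suppose $D+1<n$. Apply the second version of Lemma~\ref{lem:deep} to $b_j=B(y_j,\cdot)$ with $\varepsilon=1/k$, obtaining $u_k$ and $(v_j^k)$. Let $y_{j_k}$ be the label opposite to $\psi(u_k)$ on $T$. The polytope of probability vectors with $\sum_jQ_jv_j^k=0$ contains the uniform vector. It therefore has a vertex $Q^k$ with $Q^k_{j_k}\ge1/n$. A vertex has at most $D+1$ non-zero entries, so $Q^k$ omits some label.

Pass to a subsequence on which $\psi(u_k)$ and the omitted label $y'$ are constant and $Q^k\to Q$. By Lemma~\ref{lem:limit}, $(u_k)$ is minimizing for $Q$. Its risk is at least $l(T)/n$. The prediction that is opposite to $y'$ on $T$, and equals $+1$ elsewhere, has risk zero.
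\end{proof}

Two of the losses in the face track experiments of~\cite{yu16} have the form $\min(\max(0,|A|-p/3),\alpha)$ with $\alpha>0$. For these, a finite ratio requires $2^{\lfloor p/3\rfloor+1}-1$ outputs. The same holds for the supermodular loss $\max(0,|A|-p/3)$, so the growth condition in Theorem~\ref{thm:family} cannot be dropped.

\section{Discussion and Conclusions}

We have determined the optimal trade-off between the number of outputs of a convex surrogate and its ratio to the Bayes risk, including the leading constant, for increasing losses with a given growth exponent. By Proposition~\ref{pro:ar}, this also gives the order of the ratio under a relaxed triangle inequality. The convex closure, which Yu and Blaschko took as their standard of tightness, is asymptotically optimal in the worst case among all surrogates with $2^{p^{o(1)}}$ outputs. By Proposition~\ref{pro:sign} this remains true for label-dependent losses.

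The results also give a statistical meaning to their family of losses. At a fixed exponent $q$, a non-negative submodular component brings the ratio down from $(1+o(1))(\log p)^q$ to a constant. For general losses in $\F_q$, no choice of decomposition, and no other convex construction of subexponential dimension, can achieve this.

These are worst-case statements about unrestricted predictors. For losses of the form~\eqref{eq:loss}, the ordinary hinge loss is asymptotically optimal in the same sense (Proposition~\ref{pro:svm}). This does not prevent a tailored surrogate from doing much better for a particular loss, distribution or function class. Three questions remain: the best dependence on $q$ in Theorem~\ref{thm:family}, whether the factor two in Theorem~\ref{thm:fast} can be removed at polynomial cost, and the exact trade-off for label-dependent losses beyond $2^{p^{o(1)}}$ outputs.

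\end{document}
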